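# On Asking Twice: Compressed Representations That Keep Perfect Demographic Parity Under Repeated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized mechanism can output a representation $Y$ that is exactly independent of a sensitive attribute $S$, and still reveal information about $S$ when it is run twice on the same record. We ask how much utility survives in the two design problems of Zamani, Rodríguez-Gálvez and Skoglund if $m$ independent runs must be jointly independent of $S$. For $m=2$, we find the optimal utility rate of every finite memoryless source. It is limited by the least random group, however rare that group is. It depends on the large deviations of each group, and can equal a Rényi entropy of order $1/2$. For general $m$, we give bounds that coincide on two explicit classes of sources and that determine, for every source, the limit as $m\to\infty$ and the order of convergence. The budget for irrelevant information has no effect with one query. With two queries, an arbitrarily small budget can raise the utility by an amount linear in the block length.

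## I. Introduction

In this paper, an agent holds data $X$, a task $T$ and a sensitive attribute or secret $S$, and discloses a representation $Y$ drawn from a mechanism $P_{Y|S,X,T}$. Zamani, Rodríguez-Gálvez and Skoglund [1] require *perfect demographic parity*, $I(Y;S)=0$, and pose two problems:

1. Maximize $I(Y;T)$ under the compression constraint $I(Y;X)\le r$.
2. Maximize $I(Y;T|S)$ under the bound $I(Y;X|S,T)\le r$ on irrelevant information.

Their mechanisms obtain parity by randomizing, and the guarantee covers one draw. Suppose that $T$ is constant when $S=0$ and is a fair bit when $S=1$. Releasing $T$ in group 1 and a fresh coin in group 0 is perfectly fair. However, two releases for the same person always agree in group 1, and agree only half of the time in group 0.

Such repetitions occur when a stateless encoder is called again, or when several institutions apply the same encoder to the same record. This leads to our question: *how useful can a representation be if parity must also hold for $m$ independent runs of the mechanism?*

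### A. Prior work on fairness mechanism design

Fair representations go back to [2], and the objective of Problem 2 comes from the Conditional Fairness Bottleneck [3]. In [1], both problems are bounded using the Functional Representation Lemma (FRL) and its strong version [4]. In [5], the bounds for Problem 1 are sharpened and extended to nonzero parity gaps, and the upper bound $H(T|X)+r$ is added. These works treat a single release. Dwork and Ilvento [6] show that parity can be lost when classifiers with independent randomness are composed. That is the closest earlier observation to ours. Here we optimize utility over the mechanisms for which this loss does not occur.

### B. Prior work on privacy mechanism design

A single perfectly private release is studied in [7], [8] and, with a rate constraint, in [9]. It is known that privacy guarantees that rely on the data distribution need not compose [10]. The leakage of repeated independent responses is quantified in [11], [12], whereas we require it to be zero. A practical remedy is to store the randomized answer [13]. In our model, stored randomness can be included in $X$. Finally, our constraint asks several mixtures to be indistinguishable from $m$ samples. The opposite property, identifiability, is studied in [14].

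### C. Contributions

We first show that every group limits the utility of the whole population (Theorem 1). We then solve the two-query problems for memoryless sources (Theorem 2). Lastly, we treat any number of queries (Theorem 3 and Corollary 1). To our knowledge, these optimization problems have not been considered before.

The designs use random hashing [15] and Shamir's polynomial shares [16]. They make moments match exactly by moving quadrature nodes, an idea familiar from averaging sets [17]. The converse uses the method of types [18] and a spectrum related to the principal inertia components [19].

## II. System Model and Problem Formulation

All alphabets are finite, $P_S(s)>0$ for every $s$, and logarithms are in base 2. Let $W=(X,T)$. We write $P_s=P_{W|S=s}$ for the law of the record in group $s$, and $K_{s,w}=P_{Y|S=s,W=w}$ for the mechanism.

Given $(S,W)$, let $Y_1,\dots,Y_m$ be independent draws from $K_{S,W}$, and let $Y=Y_1$. The mechanism is **$m$-fair** if $I(Y_1,\dots,Y_m;S)=0$.

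*1) Problem 1:*
$$g^r_m(P_{S,X,T})=\sup\{I(Y;T):\ m\text{-fair},\ I(Y;X)\le r\}.\tag{1}$$

*2) Problem 2:*
$$g^r_{c,m}(P_{S,X,T})=\sup\{I(Y;T|S):\ m\text{-fair},\ I(Y;X|S,T)\le r\}.\tag{2}$$

For $m=1$, these are the problems of [1]. For $n$ independent copies of the source encoded jointly, define the rates
$$G_m(r)=\lim_{n\to\infty}\tfrac1n\, g_m^{nr}(P^n_{S,X,T}),\qquad G_{c,m}(r)=\lim_{n\to\infty}\tfrac1n\, g_{c,m}^{nr}(P^n_{S,X,T}).$$
The limits exist by superadditivity, since a product of $m$-fair mechanisms is $m$-fair.

**Remark 1.** With one query, $g^r_{c,1}=H(T|S)$ for every $r\ge0$. Indeed, the FRL [8, Lemma 1] gives $Y$ with $I(Y;S)=0$ and $H(T|S,Y)=0$. Drawing it from $(S,T)$ alone gives $I(Y;X|S,T)=0$.

## III. Main Results

We begin with an inequality used throughout. For an $m$-fair mechanism, $j\le m$ and every $s$,
$$j\,I(Y;T|S)\le I(Y^j;T|S)+(j-1)H(P_s).\tag{3}$$
To prove it, note that the independence of $Y^j$ and $S$ gives
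$$I(Y^j;T|S)\ge H(Y^j)-jH(Y|S,T)=jI(Y;T|S)-\sum_{i=2}^jI(Y_i;Y^{i-1}).$$
The law of $Y^j$ is unchanged by conditioning on $S=s$. Under that conditioning $Y_i-W-Y^{i-1}$ is a Markov chain, so each term of the sum is at most $H(P_s)$.

We also use the matrix $M(y,y')=\Pr(Y_1=y,Y_2=y')$. For a 2-fair mechanism, every group factorizes it:
$$M(y,y')=\sum_wP_s(w)K_{s,w}(y)K_{s,w}(y')\quad\text{for all } s.\tag{4}$$
Outputs of probability zero are always discarded.

### A. One-shot bounds

Let $H_{1/2}(P)=2\log\sum_w\sqrt{P(w)}$.

**Theorem 1.** *For every $m\ge2$, every $m$-fair mechanism and every $s$,*
$$I(Y;T)\le I(Y;T|S)\le\min\Big\{\tfrac1mH(T|S)+\tfrac{m-1}mH(P_s),\ H_{1/2}(P_s)\Big\}.$$

*Proof.* The first inequality holds because $I(Y;T|S)=I(Y;S,T)$. The first term of the minimum follows from (3) with $j=m$. For the second, let $V$ be the distribution proportional to $\sqrt{M(y,y)}$. By Jensen's inequality,
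$$I(Y;S,W)\le\mathbb E\log\frac{K_{S,W}(Y)}{V(Y)}\le\log\sum_y\frac{M(y,y)}{V(y)}=2\log\sum_y\sqrt{M(y,y)}.$$
By (4), $\sqrt{M(y,y)}\le\sum_w\sqrt{P_s(w)}\,K_{s,w}(y)$. Summing over $y$ completes the proof. ∎

In particular, one group with a deterministic record forces zero utility for everyone.

### B. The optimal rates for two queries

Define
$$\bar h=H(T|S),\qquad h=\min\{\bar h,\ \min_sH(P_s)\},\qquad\Delta=\bar h-h,$$
$$\psi(\lambda)=\min\Big\{\bar h,\ \min_s\max_{Q:\,D(Q\|P_s)\le\lambda}H(Q)\Big\},\qquad B=\max_{\lambda\ge0}\,[\psi(\lambda)-\lambda].$$
Since $\psi(0)=h$, we have $h\le B\le\bar h$.

**Theorem 2.** *Let*
$$R_2=\min\Big\{\frac{h+\bar h}2,\ B\Big\}.$$
*For every $P_{S,X,T}$ and every $r>0$,*
$$G_2(r)=\min\{R_2,\ H(T|X)+r\},\qquad G_{c,2}(r)=R_2 .$$
*In Problem 2, a fixed total budget suffices: $\frac1ng^r_{c,2}(P^n_{S,X,T})\to R_2$ for every $r>0$. Moreover, $G_{c,2}(0)$ equals $R_2$ computed with $P_{T|S=s}$ in place of $P_s$.*

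*Sketch of proof.* The full proof is in Appendices A and B. For the converse, we normalize $M$ so that the utility is bounded by the logarithm of a trace. Each factorization (4) then limits the number of eigenvalues above about $2^{-n\lambda}$. Summing over $\lambda$ gives $B$.

For the design, every group releases a nearly deterministic hash of rate about $h$. Typical sequences $S^n$ also release a Shamir share of a second hash, evaluated at a fresh point chosen among about $2^{n\lambda}$. The other sequences may lack the entropy for this, and release noise instead. The imitation fails only when the two queries pick the same point. These groups reproduce the missing coincidences using their rare records, of which at least about $2^{n\psi(\lambda)}$ are available with enough total probability. ∎

### C. Bounds for any number of queries

Define
$$\chi(\lambda)=\min_s\max_{Q:\,D(Q\|P_s)\le\lambda}\,[H(Q)+D(Q\|P_s)].$$
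The expression in brackets is linear in $Q$, so $\chi$ is concave. Also, $\chi(0)\ge h$.

**Theorem 3.** *Let $m\ge2$ and $k=\lfloor m/2\rfloor$. Let*
$$\overline R_m=h+\min\Big\{\frac\Delta m,\ \frac{B-h}k\Big\},$$
*and let $\underline R_m$ be the maximum of $h+c$ over all $c,\lambda\ge0$ with*
$$c+(m-1)\max\{c,\lambda\}\le\Delta,\qquad h+k(c+2\lambda)\le\chi(k\lambda).\tag{5}$$
*Then, for every $r>0$,*
$$\underline R_m\le G_{c,m}(r)\le\overline R_m,$$
$$\min\{\underline R_m,H(T|X)+r\}\le G_m(r)\le\min\{\overline R_m,H(T|X)+r\}.$$

The proof is in Appendices A and B.

**Corollary 1.** *Let $r>0$.*

1. *If $\chi(\lambda)\ge h+\Delta/2+2\lambda$ for some $\lambda\le\Delta/2$, then $G_{c,m}(r)=h+\Delta/m$ for all $m\ge2$.*
2. *If $B-h\le\Delta/3$ and $\chi(\lambda)\ge B+2\lambda$ for some $\lambda\le\Delta/3$, then $G_{c,m}(r)=h+(B-h)/\lfloor m/2\rfloor$ for all $m\ge2$.*
3. *If $B=h$, then $G_{c,m}(r)=h$ for all $m\ge2$. Otherwise, $G_{c,m}(r)=h+\Theta(1/m)$.*

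*Proof.* In case 1, the pair $(\Delta/m,2\lambda/m)$ satisfies (5) by the concavity of $\chi$. In case 2, the pair $((B-h)/k,\lambda/k)$ does, since $m/k\le3$. In both cases the resulting lower bound is at least $\overline R_m$.

The pair $(0,0)$ always satisfies (5), which settles the case $B=h$. If $B>h$, then $\Delta>0$, and no $P_s$ with $H(P_s)=h$ is uniform on its support. For such an $s$, move mass $\epsilon$ from a most likely symbol to a least likely symbol of the support. This increases $H(Q)+D(Q\|P_s)$ by $\Theta(\epsilon)$, while $D(Q\|P_s)=O(\epsilon^2)$. All other groups have $H(P_s)>h$. Hence $\chi(\lambda_1)\ge h+3\lambda_1$ for some $\lambda_1\in(0,\Delta/2]$, and $c=\lambda=2\lambda_1/m$ satisfies (5). The upper bound $h+\Delta/m$ has the same order. ∎

*1) Comparison and Discussion:* By Remark 1 and Theorem 3, for $r>0$ repeated queries cost no rate in Problem 2 if and only if
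$$H(X,T|S=s)\ge H(T|S)\quad\text{for every } s.$$
In that case, the single-query upper bound $\min\{H(T|S),H(T|X)+r\}$ of [1], [5] for Problem 1 is attained in rate for every $m$. Otherwise, the second query removes at least half of the excess $\Delta$.

This loss comes from requiring parity for every value of $S^n$, however rare. If one only asks for vanishing average leakage, a deterministic hash of any rate below $\bar h$ suffices [15], and repeating it reveals nothing new.

**Example 1.** Let $X=T$, $P_0=(0.9,0.1)$, and let $P_1$ be uniform on four symbols. Then $h\approx0.469$ and $H_{1/2}(P_0)=\log1.6\approx0.678$. We have $H_{1/2}(P_0)=\max_Q[H(Q)-D(Q\|P_0)]$, attained at $Q=(3/4,1/4)$, where $H(Q)\approx0.811$ and $\lambda=D(Q\|P_0)\approx0.133$. Thus $\chi(\lambda)\ge\log1.6+2\lambda$, and $B=\log1.6$ whenever $\bar h\ge H(Q)$. Case 1 of Corollary 1 applies when $P_S(1)=1/4$, and case 2 when $P_S(1)=1/2$. The optimal rates $G_{c,m}$ are:

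| $m$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $P_S(1)=1/4$ | 0.852 | 0.660 | 0.597 | 0.565 | 0.469 |
| $P_S(1)=1/2$ | 1.234 | 0.678 | 0.678 | 0.574 | 0.469 |

In the second row, the two-query rate is exactly $H_{1/2}(P_0)$, and the third query costs nothing.

**Example 2.** Let $S$ be a fair bit. Let $T$ be constant when $S=0$ and a fair bit when $S=1$. Let $X=(T,Z)$, where $Z$ is a fair bit independent of $(S,T)$. Then $G_{c,2}(0)=0$, while any positive total budget gives the full rate $\bar h=1/2$. The part $Z$ of the data says nothing about the task. It helps because, unlike the mechanism's own coins, it stays the same between queries.

## IV. Conclusion

We studied representations whose demographic parity survives $m$ independent runs of the mechanism. For two runs, Theorem 2 gives the optimal rate of every finite memoryless source, at every positive compression level in Problem 1 and at every level in Problem 2. As $m$ grows, the rate of Problem 2 with a positive budget decreases to $\min\{H(T|S),\min_sH(X,T|S=s)\}$. For $m\ge3$, we obtained exact rates under the conditions of Corollary 1, and a formula for all sources remains open.

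## Appendix A

*Proof of the upper bounds in Theorems 2 and 3.* We first show that every 2-fair mechanism for $n$ copies satisfies
$$I(Y;T^n|S^n)\le nB+o(n),\tag{6}$$
uniformly over mechanisms. Bold letters denote sequences of length $n$.

**Normalization.** There are at most $\nu=(n+1)^{|\mathcal W|}$ types. The class of a type $Q$ has size at most $2^{nH(Q)}$ and $P_s^n$-probability at most $2^{-nD(Q\|P_s)}$ [18]. Let $\mathcal C(\mathbf w)$ be the type class of $\mathbf w$, and put $\mu(\mathbf w)=1/(\nu|\mathcal C(\mathbf w)|)$. Write $K^s_{\mathbf w}$ for the mechanism at $S^n=(s,\dots,s)$ and $W^n=\mathbf w$. Set
$$V=\frac1{|\mathcal S|}\sum_s\ \sum_{\mathbf w:P_s^n(\mathbf w)>0}\mu(\mathbf w)K^s_{\mathbf w},\qquad\rho(y,y')=\frac{M(y,y')}{\sqrt{V(y)V(y')}}.$$
The measure $V$ has mass at most 1. It is positive on every output because $Y$ is independent of $S^n$.

**Eigenvalues of $\rho$.** Fix $s$ and restrict $\mathbf w$ to the support of $P_s^n$. By (4), $\rho=\Phi^\top\Lambda\Phi$, where
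$$\Phi(\mathbf w,y)=\frac{\sqrt{\mu(\mathbf w)}\,K^s_{\mathbf w}(y)}{\sqrt{V(y)}},\qquad\Lambda=\operatorname{diag}\Big(\frac{P_s^n(\mathbf w)}{\mu(\mathbf w)}\Big).$$
By Jensen's inequality, for every vector $f$,
$$\|\Phi f\|^2\le\sum_{\mathbf w,y}\mu(\mathbf w)K^s_{\mathbf w}(y)\frac{f(y)^2}{V(y)}\le|\mathcal S|\,\|f\|^2 .$$
The entry of $\Lambda$ at a sequence of type $Q$ is at most $\nu2^{-nD(Q\|P_s)}$.

For an integer $j\ge0$, let $\tau_j=|\mathcal S|\nu2^{-j}$. The sequences with $nD(Q\|P_s)\ge j$ contribute to $\rho$ a matrix of norm at most $\tau_j$. The others contribute a matrix of rank at most their number. Therefore $\rho$ has no eigenvalue above $\tau_0$, and for every $s$,
$$\#\{\text{eigenvalues of }\rho\text{ above }\tau_j\}\le\nu\,2^{\,n\max\{H(Q):\,D(Q\|P_s)\le j/n\}}.\tag{7}$$

**The typical part.** Fix $\epsilon>0$. For any sequence $\mathbf s$, let
$$\mathcal T_{\mathbf s}=\{\mathbf t:P(\mathbf t|\mathbf s)\ge2^{-n(\bar h+\epsilon)}\},\qquad \bar K_{\mathbf s,\mathbf t}=P_{Y|S^n=\mathbf s,T^n=\mathbf t},$$
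$$\rho_{\mathbf s}(y,y')=\sum_{\mathbf t\in\mathcal T_{\mathbf s}}P(\mathbf t|\mathbf s)\frac{\bar K_{\mathbf s,\mathbf t}(y)\bar K_{\mathbf s,\mathbf t}(y')}{\sqrt{V(y)V(y')}}.$$
Applying (4) to $\mathbf s$, and Jensen's inequality to the average over $X^n$, gives $0\preceq\rho_{\mathbf s}\preceq\rho$. The rank of $\rho_{\mathbf s}$ is at most $2^{n(\bar h+\epsilon)}$. Together with (7), this shows that $\rho_{\mathbf s}$ has at most $\nu2^{n(\psi(j/n)+\epsilon)}$ eigenvalues above $\tau_j$. Hence
$$\operatorname{tr}\rho_{\mathbf s}\le\sum_{j\ge1}\tau_{j-1}\,\nu\,2^{n(\psi(j/n)+\epsilon)}\le2|\mathcal S|\nu^2(n\bar h+2)\,2^{n(B+\epsilon)},\tag{8}$$
where we used $n\psi(j/n)-j\le\min\{nB,\ n\bar h-j\}$ and $B\ge0$.

**From the trace to the utility.** Let $E$ be the indicator of $T^n\in\mathcal T_{S^n}$. By the law of large numbers, $\Pr(E=1)\to1$. We have
$$I(Y;T^n|S^n)\le1+\Pr(E=0)\,n\log|\mathcal T|+I(Y;S^n,T^n|E=1),$$
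$$I(Y;S^n,T^n|E=1)\le\mathbb E\Big[\log\frac{\bar K_{S^n,T^n}(Y)}{V(Y)}\,\Big|\,E=1\Big]\le\log\frac{\max_{\mathbf s}\operatorname{tr}\rho_{\mathbf s}}{\Pr(E=1)}.$$
Since $\epsilon$ is arbitrary, (8) gives (6).

**The bound $\overline R_m$.** If $h=\bar h$, then $\overline R_m=\bar h$ is trivially an upper bound. Otherwise, $h=H(P_s)$ for some $s$, and we apply (3) to the group $(s,\dots,s)$. With $j=m$, it gives $I(Y;T^n|S^n)\le n(h+\Delta/m)$. With $j=k$, note that the mechanism with output $Y^k$ is 2-fair. So (6) gives
$$kI(Y;T^n|S^n)\le nB+(k-1)nh+o(n).$$
Thus $G_{c,m}(r)\le\overline R_m$, and $\overline R_2=R_2$. For Problem 1, combine this with $I(Y;T^n)\le I(Y;T^n|S^n)$ and, as in [5], $I(Y;T^n)\le I(Y;X^n)+nH(T|X)$. ∎

## Appendix B

*Proof of the lower bounds in Theorems 2 and 3.* We use three lemmas.

### A. Three lemmas

A *template* is a finite list of entries $(p_j,K_j)$, where $p_j>0$, $\sum_jp_j\le1$, and each $K_j$ is a distribution on $\mathcal Y$. Its *moment* is $\sum_jp_jK_j^{\otimes m}$. A group *carries* the template with tolerance $\delta$ if it has pairwise disjoint sets of records $\mathcal A_{j,i}$, $i\in[m]$, with conditional probabilities in $[p_j/m,(1+\delta)p_j/m]$.

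Let $\bar u$ be uniform on $\mathcal Y$. Let $\mathsf N_\alpha$ be the channel that keeps its input with probability $\alpha$ and otherwise draws from $\bar u$. The first lemma turns approximate weights into exact parity.

**Lemma 1.** *For every $m$ and $\eta\in(0,1)$ there are $\delta\in(0,\eta]$ and $\alpha_1,\dots,\alpha_m\in(1-\eta,1)$ with the following property. Suppose that each group carries a template with tolerance $\delta$, and that all these templates have the same moment $\Theta$, of total mass $p$. Then there is an $m$-fair mechanism for which $Y^m$ has law*
$$(1-p)\,\bar u^{\otimes m}+\frac1m\sum_{i=1}^m\mathsf N_{\alpha_i}^{\otimes m}\Theta .\tag{9}$$
*In each group, it uses $\mathsf N_{\alpha_{j,i}}K_j$ on $\mathcal A_{j,i}$, for some $\alpha_{j,i}\in(1-\eta,1)$, and $\bar u$ on all other records.*

*Proof.* Fix distinct $\alpha_i\in(1-\eta,1)$. Consider the equations
$$\sum_i\gamma_i(\alpha_i')^e=\sum_i\alpha_i^e,\qquad e=1,\dots,m.$$
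At $\gamma=(1,\dots,1)$ and $\alpha'=\alpha$, the Jacobian in $\alpha'$ is $(e\alpha_i^{e-1})_{e,i}$, a rescaled Vandermonde matrix. By the implicit function theorem, there is $\delta$ such that every $\gamma\in[1,1+\delta]^m$ admits a solution in $(1-\eta,1)^m$.

For each group and each $j$, take $\gamma_i=m\Pr(\mathcal A_{j,i})/p_j$ and call the solution $(\alpha_{j,i})_i$. The law of $Y^m$ in that group is
$$\bar u^{\otimes m}+\sum_{j,i}\Pr(\mathcal A_{j,i})\big[(\mathsf N_{\alpha_{j,i}}K_j)^{\otimes m}-\bar u^{\otimes m}\big].$$
The bracket is a polynomial in $\alpha_{j,i}$ of degree at most $m$ with no constant term. We may therefore replace $\Pr(\mathcal A_{j,i})$ by $p_j/m$ and $\alpha_{j,i}$ by $\alpha_i$. The result is (9), which does not depend on the group. ∎

**Lemma 2.** *Fix $\xi>0$ and distributions $Q_s\ll P_s$. Let $H_{\mathbf s}=\frac1n\sum_iH(Q_{s_i})$ and $D_{\mathbf s}=\frac1n\sum_iD(Q_{s_i}\|P_{s_i})$. For large $n$ and all $\mathbf s$, the records with*
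$$P(\mathbf w|\mathbf s)\le2^{-n(H_{\mathbf s}+D_{\mathbf s}-\xi)}$$
*have total conditional probability at least $2^{-n(D_{\mathbf s}+\xi)}$. If $Q_s=P_s$ for all $s$, this probability is $1-o(1)$, uniformly in $\mathbf s$.*

*Proof.* Draw $\mathbf w$ from $Q(\cdot|\mathbf s)=\prod_iQ_{s_i}$. The variables $\frac1n\log\frac1{P(\mathbf w|\mathbf s)}$ and $\frac1n\log\frac{Q(\mathbf w|\mathbf s)}{P(\mathbf w|\mathbf s)}$ have means $H_{\mathbf s}+D_{\mathbf s}$ and $D_{\mathbf s}$, and variances $O(1/n)$. So both are within $\xi/2$ of their means with probability $1-o(1)$. Under $P(\cdot|\mathbf s)$, this event has probability at least $(1-o(1))2^{-n(D_{\mathbf s}+\xi/2)}$. ∎

**Lemma 3.** *Let $f:[L]\to[q]$ be a random function whose values are uniform and $m$-wise independent. Let $K_f$ be uniform on its graph, $u$ uniform on $[L]\times[q]$, and $F=\mathbb EK_f^{\otimes m}$. Then*
$$F=u^{\otimes m}+\sum_{e=1}^k\sum_{i\in I_e}\beta_i\,\Gamma_i^{\otimes m},$$
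*where the $\Gamma_i$ are distributions, $|I_e|\le C(Lq)^e$, and $|\beta_i|\le\omega_e:=C(L^2q)^{-e}$ for $i\in I_e$. The constant $C$ depends only on $m$.*

*Proof.* $F$ is the law of $(a_i,v_i)_{i\le m}$, where the $a_i$ are independent and uniform and $v_i=f(a_i)$. If the equalities among the $a_i$ form the partition $\pi$ of $[m]$, then $v$ takes one independent uniform value on each block of $\pi$. Möbius inversion on the partition lattice gives
$$\mathbb 1\{a\text{ has pattern }\pi\}=\sum_{\sigma\ge\pi}\mu(\pi,\sigma)\,\mathbb 1\{a\text{ is constant on the blocks of }\sigma\},$$
where $\sigma\ge\pi$ means that $\sigma$ is coarser. Hence
$$F=\sum_{\pi\le\sigma}\mu(\pi,\sigma)L^{|\sigma|-m}F_{\pi,\sigma}.$$
Under $F_{\pi,\sigma}$, each block of $\sigma$ receives a uniform value of $a$, and each block of $\pi$ a uniform value of $v$, all independently.

The term with $|\sigma|=m$ is $u^{\otimes m}$. For any other term, let $e=\min\{m-|\sigma|,k\}$. Both $\pi$ and $\sigma$ have at most $e$ blocks that are not singletons. Given the values on those blocks, the $m$ pairs $(a_i,v_i)$ are independent. So $F_{\pi,\sigma}$ is a uniform average of $(Lq)^e$ product distributions, with repetitions allowed. Each enters $F$ with a coefficient $O((L^2q)^{-e})$.

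Since $F$ is symmetric, each product $\gamma_1\otimes\dots\otimes\gamma_m$ may be replaced by its symmetrization. By polarization, this is
$$\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}\,|I|^m\Big(\frac1{|I|}\sum_{i\in I}\gamma_i\Big)^{\otimes m},$$
which has the required form. ∎

### B. Parameters

If $h=0$, then $R_2=\underline R_m=0$ and a constant $Y$ suffices. Assume $h>0$. We treat two cases together.

- **Case I (Theorem 2).** Let $m=2$, $c_0=R_2-h$, and let $\lambda$ attain $B$. Then $2c_0\le\Delta$ and $h+c_0+\lambda\le\psi(\lambda)\le\bar h$. In particular, $(c_0,\lambda)$ satisfies the first inequality in (5).
- **Case II (Theorem 3).** Let $(c_0,\lambda)$ satisfy (5). By concavity, $h+e(c_0+2\lambda)\le\chi(e\lambda)$ for $e=1,\dots,k$.

Fix $b\in[0,h)$, $c\in[0,c_0]$ and $\eta\in(0,1/10)$, and take $\delta$ from Lemma 1. Put $\xi=(h-b)/(10m)$ and $\ell=\lambda+5\xi$. Then
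$$b+c+(m-1)\max\{c,\ell\}\le\bar h-5\xi,\tag{10}$$
$$b+c+\ell\le\psi(\lambda)-5\xi\quad\text{(Case I)},\tag{11}$$
$$b+e(c+2\ell)\le\chi(e\lambda)-5\xi,\quad e=1,\dots,k\quad\text{(Case II)}.\tag{12}$$

Let $n$ be large, and set
$$N=2^{\lceil nb\rceil},\qquad L=2^{\lceil n\ell\rceil},\qquad q=2^{\lceil nc\rceil},\qquad\mathcal Y=[N]\times[L]\times[q].$$
Identify $[L]$ with a subset of the field of size $\max\{L,q\}$, and $[q]$ with $\mathbb F_2^{\log q}$. Let $\mathrm{pr}$ be an $\mathbb F_2$-linear map from the field onto $[q]$. For $\theta_0\in[q]$ and field elements $\theta_1,\dots,\theta_{m-1}$, define
$$f_\theta(a)=\theta_0+\mathrm{pr}(\theta_1a+\dots+\theta_{m-1}a^{m-1}).$$
For uniform $\theta$, this is distributed as the projection of a uniformly random polynomial of degree less than $m$. Its values are therefore uniform and $m$-wise independent. There are $J=q\max\{L,q\}^{m-1}$ choices of $\theta$, and by (10),
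$$NJ=O(2^{n(\bar h-5\xi)}).\tag{13}$$

Call $\mathbf s$ *typical* if $\frac1n\sum_iH(T|S=s_i)\ge\bar h-\xi$. By Hoeffding's inequality, $S^n$ is atypical with exponentially small probability. For typical $\mathbf s$, call $\mathbf t$ *light* if $P(\mathbf t|\mathbf s)\le2^{-n(\bar h-2\xi)}$. By Lemma 2 applied to $T$ alone, the light sequences have conditional probability $1-o(1)$.

### C. Templates with equal moments

We describe the templates on $[L]\times[q]$. Each entry $(p,K)$ stands for the $N$ entries $(p/N,\mathbf 1_z\otimes K)$, $z\in[N]$, where $\mathbf 1_z$ is a point mass. This replacement preserves equality of moments.

Every typical $\mathbf s$ has the *main entries* $((1-3\eta)/J,\ K_{f_\theta})$, one for each $\theta$. They contribute $(1-3\eta)F$ to the moment.

**Case I.** Let $\kappa=(1-3\eta)/L$, and let $u_a$ be uniform on $\{a\}\times[q]$.

- A typical $\mathbf s$ also has the *auxiliary entries* $(\eta/L,\ (1-\beta)u+\beta u_a)$, $a\in[L]$, where $\beta=\sqrt{\kappa/\eta}$.
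- An atypical $\mathbf s$ has the entry $(1-2\eta-\zeta,\ u)$ and the auxiliary entries $(\zeta/(Lq),\ (1-\beta')u+\beta'\mathbf 1_{(a,v)})$, $(a,v)\in[L]\times[q]$. Here $\beta'=\sqrt{\kappa/\zeta}$, and $\zeta\in[\kappa,\eta]$ is chosen below and depends on $\mathbf s$.

Let $F_1$ be the average of $u_a^{\otimes2}$ and $F_2$ the average of $\mathbf 1_{(a,v)}^{\otimes2}$. Separating the event $a_1=a_2$ gives $F=u^{\otimes2}+(F_2-F_1)/L$. The two kinds of auxiliary entries contribute $\eta u^{\otimes2}+\kappa(F_1-u^{\otimes2})$ and $\zeta u^{\otimes2}+\kappa(F_2-u^{\otimes2})$, respectively. So every template has the moment
$$(1-2\eta)u^{\otimes2}+\kappa(F_2-u^{\otimes2}).$$

**Case II.** We use Lemma 3.

- A typical $\mathbf s$ also has the auxiliary entries $(2\omega_e,\ \Gamma_i)$, for $e\le k$ and $i\in I_e$.
- An atypical $\mathbf s$ has the entry $(1-3\eta,\ u)$ and the auxiliary entries $(2\omega_e+(1-3\eta)\beta_i,\ \Gamma_i)$.

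The moments agree by Lemma 3. The weights of index $e$ lie in $[\omega_e,3\omega_e]$ and sum to $O(L^{-e})$.

In both cases, every template has total weight at most $1-\eta$ for large $n$.

### D. Every group carries its template

We fill each set $\mathcal A_{j,i}$ greedily, adding unused pieces until its probability first reaches $p_j/m$. This meets the tolerance if the pieces have probability $o(p_j)$ and do not run out. All estimates are uniform in $\mathbf s$.

**Step 1: auxiliary entries.**

*Case I, atypical $\mathbf s$.* Choose $Q_s$ with $D(Q_s\|P_s)\le\lambda$ and $H(Q_s)\ge\psi(\lambda)$, and set $\zeta=2^{-n(D_{\mathbf s}+2\xi)}$. Then $\kappa\le\zeta\le\eta$ for large $n$. Lemma 2 supplies records of total probability at least $2^{n\xi}\zeta$. Each has probability at most $\zeta2^{-n(\psi(\lambda)-3\xi)}$, which is $o(\zeta/(NLq))$ by (11).

*Case I, typical $\mathbf s$.* Use as pieces the events $\{T^n=\mathbf t\}$ with $\mathbf t$ light. They have probability $o(1/(NL))$, by (13) and $L\le J$.

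*Case II, any $\mathbf s$.* Treat $e=k,k-1,\dots,1$ in this order. Apply Lemma 2 with the maximizers $Q_s$ in the definition of $\chi(e\lambda)$. It supplies records of total probability at least $2^{-n(e\lambda+\xi)}$. All entries of index at least $e$ together need only $O(L^{-e})=O(2^{-n(e\lambda+5\xi)})$. Each record has probability at most $2^{-n(\chi(e\lambda)-\xi)}$, which is $o(\omega_e/N)$ by (12).

**Step 2: the remaining entries of an atypical $\mathbf s$.** These have weight of order $1/N$. By Lemma 2 with $Q_s=P_s$, the records of probability at most $2^{-n(h-\xi)}=o(1/N)$ have total probability $1-o(1)$. The whole template needs at most $(1+\delta)(1-\eta)\le1-\eta^2$.

**Step 3: the main entries of a typical $\mathbf s$.** For each light $\mathbf t$, the unused records $(\mathbf x,\mathbf t)$ form one piece. After Step 1, these pieces have total probability at least $1-2\eta$.

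Draw one uniformly random map $\varphi:\mathcal T^n\to[N]\times[J]\times[m]$, common to all $\mathbf s$. The probability of the pieces mapped to a given $(z,\theta,i)$ is a sum of independent terms in $[0,2^{-n(\bar h-2\xi)}]$, with mean at least $(1-2\eta)/(NJm)$. By the Chernoff bound and (13), it falls below $(1-3\eta)/(NJm)$ with probability $\exp(-\Omega(2^{3n\xi}))$.

There are only exponentially many choices of $(\mathbf s,z,\theta,i)$. So with probability $1-o(1)$ there is no such failure, and we then call $\varphi$ *good*. For a good $\varphi$, fill the $i$th set of the main entry $(z,\theta)$ with pieces for which $\varphi(\mathbf t)=(z,\theta,i)$.

Lemma 1 now gives an exactly $m$-fair mechanism.

### E. Utility and compression

Let $\tilde Y=(z,A,f_\theta(A))$, where $(z,\theta)$ are the first two coordinates of $\varphi(T^n)$, and $A$ is uniform on $[L]$ and independent of the source. Then
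$$H(\tilde Y|T^n)=H(\tilde Y|S^n,T^n)=H(\tilde Y|S^n,X^n,T^n)=\log L .$$
For each $a$, the map $\mathbf t\mapsto(z,f_\theta(a))$ is uniformly random when $\varphi$ is. By Jensen's inequality and the law of large numbers,
$$\mathbb E_\varphi H(\tilde Y|X^n)\ge\log L-\mathbb E\log\Big(P(T^n|X^n)+\frac1{Nq}\Big)\ge\log L+n\min\{b+c,H(T|X)\}-o(n).$$
Since $H(\tilde Y|X^n)=O(n)$ and $\varphi$ is good with probability $1-o(1)$, some good $\varphi$ meets this bound up to $o(n)$. Fix it.

With probability at least $1-3\eta-o(1)$, the sequence $S^n$ is typical and the record lies in a set of a main entry. The mechanism then outputs a draw of $\tilde Y$ with probability at least $1-\eta$. So $Y$ and $\tilde Y$ can be coupled, jointly with the source, with $\Pr(Y\ne\tilde Y)\le4\eta+o(1)$. By Fano's inequality, replacing $\tilde Y$ by $Y$ changes each conditional entropy above by $O(\eta n)$. The implied constant does not depend on $\eta$ or $n$.

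The main entries satisfy $\sum_j p_jK_j=(1-3\eta)\bar u$. Hence (9) gives $P_Y\ge(1-3\eta)\bar u$, and $H(Y)\ge(1-3\eta)\log(NLq)$ by concavity. Also $H(Y)\le\log(NLq)$. For large $n$, we conclude that
$$I(Y;T^n|S^n)\ge I(Y;T^n)\ge n(b+c)-O(\eta n),$$
$$I(Y;X^n)\le n\max\{0,\ b+c-H(T|X)\}+O(\eta n),$$
$$I(Y;X^n|S^n,T^n)=O(\eta n).$$
The sum $b+c$ can be any number in $[0,h+c_0)$. For Problem 1, we also take it below $H(T|X)+r$. For $r>0$, the constraint then holds once $\eta$ is small. Letting $\eta\to0$ proves the lower bounds in both theorems.

It remains to prove the last two claims of Theorem 2. In Case I, the mechanism does not depend on $X^n$ when $S^n$ is typical. Therefore
$$I(Y;X^n|S^n,T^n)\le\Pr(S^n\text{ atypical})\,n\log|\mathcal X|\to0,$$
and any fixed total budget suffices. Finally, $I(Y;X^n|S^n,T^n)=0$ holds exactly when the mechanism does not depend on $X^n$ on the support of the source. Problem 2 at $r=0$ is thus the problem with a constant $X$, in which the budget plays no role. Applying the result for $r>0$ to that source gives $G_{c,2}(0)$. ∎
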